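\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\IND}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf Learning without Concentration for General Loss Functions: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
In a learning problem one is given a class $F \subset L_2(\mu)$ and $N$ independent copies $(X_i,Y_i)_{i=1}^N$ of a pair $(X,Y)$, where $X$ has the law $\mu$. The task is to find $f \in F$ for which $f(X)$ is a good substitute for $Y$, the error being charged according to a loss.

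\begin{Definition}
A loss is an even, convex function $\ell:\R \to \R$ with $\ell(0)=0$, which is twice differentiable outside at most two points $\pm x_0$. We denote its right derivative by $\ell'$, and for $0 \leq t_1<t_2$ we put
$$
\rho(t_1,t_2)=\inf\{\ell''(x) : t_1 \leq x \leq t_2, \ x \neq \pm x_0\}.
$$
\end{Definition}

Let $f^*$ minimize the risk $\E \ell(f(X)-Y)$ in $F$, and call $\xi=f^*(X)-Y$ the noise. Empirical risk minimization returns a function $\hat f \in F$ that minimizes $\sum_{i=1}^N \ell(f(X_i)-Y_i)$. The {\it estimation problem} asks for a bound on $\|\hat f-f^*\|_{L_2}$, and the {\it prediction problem} for a bound on the difference between the risks of $\hat f$ and $f^*$.

Mendelson \cite{M} solved both problems for a convex class $F$, with no boundedness, subgaussian or Lipschitz assumption. In their place, $F-F$ is required to have the following property.

\begin{Definition}
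A random variable $W$ satisfies a small-ball condition with constants $\kappa>0$ and $0<\eps<1$ when $Pr(|W| \geq \kappa \|W\|_{L_2}) \geq \eps$. A class satisfies the condition when all its members do.
\end{Definition}

The main result of \cite{M} is Theorem 5.7 there, together with its variant, Theorem 5.8.\footnote{All the numbers and comments that concern \cite{M} refer to the arXiv version of October 2014.} It says that with probability at least $1-\delta-2\exp(-c\eps^2N)$,
$$
\|\hat f-f^*\|_{L_2} \leq 2\max\{r_Q,r_M\},
$$
and it gives a corresponding bound on the excess risk. The fixed point $r_Q$ depends on the class alone, while $r_M$ reflects the interaction of the class with $\ell'(\xi)$. The loss has to be strongly convex only in a bounded interval $[0,t_2]$, or, when the noise is independent of $X$, in an interval $[t_1,t_2]$ that avoids $0$.

Our aim is to give a short proof of this result from first principles. It appears below as Corollary \ref{cor:main}, a special case of Theorem \ref{thm:main}.

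Two slips in the printed statement have to be corrected, and both corrections agree with the argument in \cite{M}. The fixed points in the prediction bound should be squared. Also, in the range $\|\xi\|_{L_2}<r_M \leq 2r_Q$, the endpoint $t_2$ in Theorem 5.7 should be proportional to $\max\{\|\xi\|_{L_2},r_Q\}$ rather than to $\|\xi\|_{L_2}$. We show in Appendix \ref{app} that the statement is false if either correction is left out.

\subsection{The existing arguments}
Most of the effort in \cite{M} goes into a lower bound on the remainder in the first order expansion of the loss. The remainder is expressed through the values of $\ell''$ at intermediate points, and these points have to be located. This involves:
\begin{description}
\item{$\bullet$} upper and lower estimates on order statistics, made uniform by a net, Sudakov's inequality, and a bound on the oscillations around the net that uses symmetrization, contraction and the bounded differences inequality;
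\item{$\bullet$} for independent noise, a second union bound, which matches the signs of $(f-f^*)(X_i)$ with those of the noise;
\item{$\bullet$} a preliminary localization of $\hat f$, after which the argument is run again.
\end{description}

For the squared loss a shorter route is known. It is based on the following estimate of Koltchinskii and Mendelson (see also \cite{M15,Tropp}), which we quote only as a benchmark.

\begin{Theorem} \label{thm:KM} \cite{KM}
There are absolute constants $c_1,c_2,c_3>0$ with the following property. If $Pr(|g(X)| \geq \tau) \geq p$ for every $g \in T$ and $\E \sup_{g \in T}|\sum_{i=1}^N \eps_i g(X_i)| \leq c_1\tau pN$, then with probability at least $1-2\exp(-c_2p^2N)$ one has $\inf_{g \in T} \sum_{i=1}^N g^2(X_i) \geq c_3\tau^2pN$.
\end{Theorem}

The proof of Theorem \ref{thm:KM} avoids nets, but it still rests on three tools: bounded differences, symmetrization and contraction. Moreover, we will meet small-ball probabilities $p \sim \eps^2$, for which the exponent $p^2N$ falls short of the required $\eps^2N$. The better exponent $pN$ is known, see \cite[Theorem 1.3]{M21}, but the method of \cite{M21} relies on nets and on Talagrand's concentration inequality. The short proofs of Chinot, Lecu\'e and Lerasle \cite{CLL} address a different setting, in which the loss is Lipschitz and the complexity parameter does not involve the multipliers $\ell'(\xi_i)$.

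\subsection{Towards an elementary proof}
The proof presented here has two ingredients.
\begin{description}
\item{$\bullet$} The remainder dominates a {\it hinge function} $u \mapsto (|u|-s)_+$, up to a factor, whenever the noise is of moderate size (Lemma \ref{lem:hinge}). This holds for increments $u$ of any size and either sign. Hence there are no intermediate points to locate, no signs to match, and no preliminary localization.
\item{$\bullet$} The Laplace transform of the infimum of a nonnegative empirical process can be bounded directly (Theorem \ref{thm:laplace}). One removes a sample point and applies the small-ball condition to a function that is extremal for the remaining ones. This single computation takes the place of the three tools behind Theorem \ref{thm:KM}, and it gives the exponent $pN$.
\end{description}
No result from empirical processes theory is invoked. Besides basic integration theory, we use only the inequalities of Jensen, Markov and Chebyshev.

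Several ideas are borrowed. The decomposition of the loss and the fixed points come from \cite{M,M15}, and Lemma \ref{lem:mult} is a version of \cite[Lemma 5.2]{M}, proved by a variant of the Gin\'e--Zinn argument \cite{GZ}. A truncated hinge appears in \cite{KM}. Discarding the sample points with large noise is customary in robust regression \cite{Loh,SZF}, and convexity is used to obtain linear growth away from $f^*$ in \cite{M,CLL}. The proof of Theorem \ref{thm:laplace} is modelled on the one-coordinate step in proofs of the contraction inequality \cite{LT,MZ} and on the martingale method \cite{McD}. We are not aware of an earlier appearance of that inequality or of its proof.

\subsection{Some notation}
The class $F$ is always convex, and $H=F-f^*$. Thus, $\lambda h \in H$ whenever $h \in H$ and $0 \leq \lambda \leq 1$. We write $D$ for the unit ball of $L_2(\mu)$, $P_N$ for the empirical mean, and $u_+$ for $\max\{u,0\}$. The $\eps_i$'s are independent, uniformly distributed signs that are independent of the sample, $\xi_i=f^*(X_i)-Y_i$, and $0<\delta<1$. As in \cite{M}, measurability is taken for granted: suprema over a class are assumed to be determined by a countable subclass.

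\subsection{The organization of the article}
Section \ref{sec:scheme} sets up the decomposition of the loss, and the two ingredients are proved in Section \ref{sec:prelim}. They are combined in Section \ref{sec:quad} to control the remainder. Section \ref{sec:error} treats the linear term and contains the main results.

\section{The general scheme} \label{sec:scheme}
For $f=f^*+h \in F$, the excess loss ${\cal L}_f=\ell(\xi+h(X))-\ell(\xi)$ is the sum of a multiplier component and a quadratic component,
$$
{\cal M}_h=\ell'(\xi)h(X) \ \ \ {\rm and} \ \ \ {\cal Q}_h=\ell(\xi+h(X))-\ell(\xi)-\ell'(\xi)h(X).
$$
By convexity, ${\cal Q}_h \geq 0$. We keep the standing assumption of \cite{M}.

\begin{Assumption} \label{ass:first}
$\E {\cal M}_h \geq 0$ for every $h \in H$.
\end{Assumption}

This is automatic if the risks are finite and $\ell$ is almost surely differentiable at $\xi$. Indeed, for $0<t \leq 1$ the function $t^{-1}{\cal L}_{f^*+th}$ has a finite, nonnegative mean, and it decreases to ${\cal M}_h$ as $t \downarrow 0$.

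Let
$$
\widehat H=\{h \in H : P_N {\cal L}_{f^*+h} \leq 0\},
$$
a random set that contains $\hat f-f^*$. Every $h \in \widehat H$ satisfies
\begin{equation} \label{eq:basic}
\E {\cal M}_h+P_N{\cal Q}_h \leq \E {\cal M}_h-P_N{\cal M}_h,
\end{equation}
and the two terms on the left are nonnegative. An upper bound on the right-hand side therefore controls both. The bound on $P_N{\cal Q}_h$ will solve the estimation problem, and the bound on $\E{\cal M}_h$ will solve the prediction problem.

\section{Preliminary estimates} \label{sec:prelim}

\subsection{A pointwise lower estimate}
\begin{Lemma} \label{lem:hinge}
Let $0 \leq t_1<t_2$ and $\rho=\rho(t_1,t_2)$. If $3t_1 \leq |x| \leq t_2/2$ and $0<s \leq t_2/2$, then for every $u \in \R$,
$$
\ell(x+u)-\ell(x)-\ell'(x)u \geq \frac{\rho s}{2}\,(|u|-s)_+.
$$
\end{Lemma}

\proof
Let $I$ be either $[x,x+s]$ or $[x-s,x]$, so that $I \subset [-t_2,t_2]$. The gap $(-t_1,t_1)$ has length $2t_1$, and to reach it from $x$ one must travel a distance of at least $2t_1$. Hence at least half of $I$ lies outside the gap, and there $\ell'' \geq \rho$. As $\ell'$ is nondecreasing, it grows by at least $\rho s/2$ across $I$, and therefore
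$$
|\ell'(x+v)-\ell'(x)| \geq \rho s/2 \ \ \ {\rm whenever} \ \ |v| \geq s.
$$
The quantity to be estimated is the integral of $|\ell'(x+v)-\ell'(x)|$ over the segment that joins $0$ and $u$.
\endproof

\subsection{The Laplace transform of an infimum}
Let $Z_1,...,Z_N$ be independent copies of a random element $Z$. If $\phi \geq 0$ is a single function and $\E e^{-\phi(Z)} \leq 1-q$, then $\E \exp(-\sum_{i=1}^N \phi(Z_i)) \leq e^{-qN}$. The price of making this uniform over a class is one Rademacher average.

\begin{Theorem} \label{thm:laplace}
Let $T$ be a nonempty class of integrable functions of $Z$. Assign to each $g \in T$ an integrable function $\phi_g \geq 0$, in such a way that $|\phi_g-\phi_{g'}| \leq |g-g'|$ pointwise for all $g,g' \in T$. If $\E e^{-\phi_g(Z)} \leq 1-q$ for every $g \in T$, then
$$
\E \exp\Bigl(-\inf_{g \in T} \sum_{i=1}^N \phi_g(Z_i)\Bigr) \leq \exp\Bigl(-qN+2\,\E \sup_{g \in T} \sum_{i=1}^N \eps_i g(Z_i)\Bigr).
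$$
\end{Theorem}

\proof
By monotone convergence we may assume that $T$ is finite. For $0 \leq k \leq N$, let $\E_k$ be the conditional expectation given $Z_1,...,Z_k$, and set
$$
\Phi_k=\max_{g \in T}\Bigl(-\sum_{i \leq k} \phi_g(Z_i)+2\sum_{i>k} \eps_i g(Z_i)\Bigr).
$$
The assertion is that $\E \exp(\Phi_N) \leq e^{-qN}\exp(\E \Phi_0)$. It is therefore enough to show that for $1 \leq k \leq N$,
\begin{equation} \label{eq:step}
\E_{k-1}\exp(\E_k\Phi_k) \leq e^{-q}\exp(\E_{k-1}\Phi_{k-1}).
\end{equation}

Leave out the $k$-th term: put $a(g)=-\sum_{i<k}\phi_g(Z_i)+2\sum_{i>k}\eps_ig(Z_i)$, let $g_0$ be the first maximizer of $a$ in a fixed ordering of $T$, and set $d(g)=a(g_0)-a(g) \geq 0$. None of these depends on $(Z_k,\eps_k)$. Define
\begin{align*}
U & =\Phi_k-a(g_0)=\max_{g \in T}\bigl(-d(g)-\phi_g(Z_k)\bigr) \leq 0,
\\
V & =\E_{\eps_k}\Phi_{k-1}-a(g_0)=\E_{\eps_k}\max_{g \in T}\bigl(-d(g)+2\eps_kg(Z_k)\bigr),
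\end{align*}
where $\E_{\eps_k}$ is the average over the two values of $\eps_k$. Given $g \in T$, test the last maximum at $g$ for a value of $\eps_k$ that makes $\eps_k(g-g_0)(Z_k)$ nonnegative, and at $g_0$ for the other value. This gives
$$
V \geq -\frac{d(g)}{2}+|g-g_0|(Z_k) \geq -d(g)-\phi_g(Z_k)+\phi_{g_0}(Z_k).
$$
The choice $g=g_0$ shows that $V \geq 0$, and maximizing over $g$ shows that $U-V \leq -\phi_{g_0}(Z_k)$. The exponential function is $1$-Lipschitz on $(-\infty,0]$, so
$$
e^U \leq e^{U-V}+V \leq e^{-\phi_{g_0}(Z_k)}+V.
$$
Since $Z_k$ is independent of $(g_0,Z_1,...,Z_{k-1})$, it follows from Jensen's inequality and the hypothesis that
$$
\E_{k-1}\exp(\E_kU) \leq \E_{k-1}e^U \leq 1-q+\E_{k-1}V \leq \exp(-q+\E_{k-1}V).
$$
Multiplying by $\exp(\E_k a(g_0))=\exp(\E_{k-1}a(g_0))$ yields \eqref{eq:step}.
\endproof

\section{A uniform estimate on the quadratic component} \label{sec:quad}
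\begin{Definition}
For $\zeta>0$, let
$$
r_B(\zeta)=\inf\Bigl\{r>0 : \E \sup_{h \in H \cap rD}\Bigl|\frac{1}{\sqrt N}\sum_{i=1}^N \eps_ih(X_i)\Bigr| \leq \zeta r\sqrt N\Bigr\}.
$$
\end{Definition}
The intrinsic parameter $r_Q(\zeta_1,\zeta_2)$ of \cite{M} is the maximum of two fixed points. One is defined like $r_B(\zeta_2)$, with the larger class $F-F$ in place of $H$. The other is
$$
\inf\Bigl\{r>0 : \E \sup_{h \in (F-F) \cap rD}G_h \leq \zeta_1 r\sqrt N\Bigr\},
$$
where $(G_h)$ is the canonical gaussian process on $L_2(\mu)$. All that the proof requires is that $r_B(\zeta_2) \leq r_Q(\zeta_1,\zeta_2)$.

If $0<r'<r$ then
\begin{equation} \label{eq:star}
H \cap rD \subset \frac{r}{r'}\,(H \cap r'D).
\end{equation}
Consequently, the inequality that defines $r_B(\zeta)$ holds for every $r>r_B(\zeta)$.

\begin{Theorem} \label{thm:quad}
Let $0 \leq t_1<t_2$, $0<\kappa \leq 1/2$ and $p>0$. Set $A=\{3t_1 \leq |\xi| \leq t_2/2\}$, and assume that for every $h \in H$,
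\begin{equation} \label{eq:joint}
Pr\bigl(A \cap \{|h(X)| \geq \kappa\|h\|_{L_2}\}\bigr) \geq p.
\end{equation}
If $r>r_B(\kappa p/32)$ and $m=\min\{r,2t_2\}$, then with probability at least $1-\exp(-pN/4)$, every $h \in H$ with $\|h\|_{L_2} \geq r$ satisfies
$$
P_N{\cal Q}_h \geq \frac{\kappa^2p}{32}\,\rho(t_1,t_2)\, m\|h\|_{L_2}.
$$
\end{Theorem}

\proof
We apply Theorem \ref{thm:laplace} to $Z=(X,Y)$,
$$
T=\Bigl\{\frac{2h}{\kappa r} : h \in H, \ \|h\|_{L_2}=r\Bigr\} \ \ \ {\rm and} \ \ \ \phi_g=\IND_A\,(|g(X)|-1)_+
$$
(if $T$ is empty there is nothing to prove). By \eqref{eq:joint}, $\phi_g \geq 1$ with probability at least $p$, and since $1-e^{-1}>5/8$ one may take $q=5p/8$. By the choice of $r$, $2\E\sup_{g \in T}\sum_{i=1}^N\eps_ig(X_i) \leq pN/8$. Hence
$$
\E\exp\bigl(-N\inf_{g \in T}P_N\phi_g\bigr) \leq \exp(-pN/2),
$$
and by Markov's inequality, $\inf_{g \in T}P_N\phi_g \geq p/4$ with probability at least $1-\exp(-pN/4)$. On that event,
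$$
P_N\Bigl[\IND_A\Bigl(|h|-\frac{\kappa}{2}\|h\|_{L_2}\Bigr)_+\Bigr] \geq \frac{\kappa p}{8}\|h\|_{L_2}
$$
for every $h \in H$ of norm $r$. Both sides are positively homogeneous in $h$, so the same is true when $\|h\|_{L_2} \geq r$.

For such an $h$, the number $s=\kappa m/2$ is at most $t_2/2$ and at most $\kappa\|h\|_{L_2}/2$. By Lemma \ref{lem:hinge},
$$
P_N{\cal Q}_h \geq \frac{\rho(t_1,t_2)\,s}{2}\,P_N\bigl[\IND_A(|h|-s)_+\bigr] \geq \frac{\rho(t_1,t_2)\,\kappa m}{4} \cdot \frac{\kappa p}{8}\|h\|_{L_2}.
$$
\endproof

\section{Error estimates} \label{sec:error}

\subsection{The multiplier component}
The second parameter is exactly the one used in \cite{M}.

\begin{Definition}
For $\eta>0$ set $r_M(\eta,\delta)=r_M'(\eta,\delta)+r_0(\eta)$, where
\begin{align*}
r_M'(\eta,\delta) & =\inf\Bigl\{r>0 : Pr\Bigl(\sup_{h \in H \cap rD}\Bigl|\frac1N\sum_{i=1}^N\eps_i\ell'(\xi_i)h(X_i)\Bigr| \leq \eta r^2\Bigr) \geq 1-\delta\Bigr\},
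\\
r_0(\eta) & =\inf\Bigl\{r>0 : \sup_{h \in H \cap rD}\|{\cal M}_h\|_{L_2} \leq \sqrt N\eta r^2/4\Bigr\}.
\end{align*}
\end{Definition}
By \eqref{eq:star}, both defining conditions hold for every $r>r_M(\eta,\delta)$.

\begin{Lemma} \label{lem:mult}
If $m>r_M(\eta,\delta/2)$, then with probability at least $1-\delta$, for every $h \in H$,
$$
|P_N{\cal M}_h-\E{\cal M}_h| \leq 5\eta m\max\{m,\|h\|_{L_2}\}.
$$
\end{Lemma}

\proof
Put $x=\eta m^2$, $S_h=P_N{\cal M}_h-\E{\cal M}_h$ and $B_h=N^{-1}\sum_{i=1}^N\eps_i\ell'(\xi_i)h(X_i)$, and let $\|\cdot\|$ be the supremum norm over $h \in H \cap mD$. Since $S_h$ is linear in $h$, it suffices to show that $Pr(\|S\| \leq 5x) \geq 1-\delta$.

Define $S'$ and $B'$ using an independent copy of the sample and the same signs. Then $S-S'$ has the law of $B-B'$. Given the signs, $B$ and $B'$ are independent and identically distributed, so by Jensen's inequality,
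$$
Pr(\|S-S'\| \leq 2x) \geq Pr(\|B\| \leq x, \ \|B'\| \leq x) \geq (1-\delta/2)^2.
$$
By Fubini's theorem there is a fixed realization $s'$ of $S'$ for which the event ${\cal A}=\{\|S-s'\| \leq 2x\}$ has probability at least $(1-\delta/2)^2 \geq \max\{1-\delta,1/4\}$.

For each $h \in H \cap mD$ one has $\E S_h^2 \leq x^2/16$. Thus the event $\{|S_h| \leq x\}$ has probability at least $15/16$ and must meet ${\cal A}$, which forces $|s_h'| \leq 3x$. Hence $\|S\| \leq 5x$ on ${\cal A}$.
\endproof

\subsection{The main results}
\begin{Theorem} \label{thm:main}
Assume that $H$ satisfies a small-ball condition with constants $\kappa_0$ and $\eps$, and put
$$
\kappa=\min\{\kappa_0,1/2\}, \ \ \ c_0=3/\sqrt{\eps}, \ \ \ c_1=\kappa\eps^2/64, \ \ \ c_2=\kappa^2\eps^2/64.
$$
Let $t_1=0$, and let $t_2>0$ and $\theta>0$ satisfy
$$
t_2 \geq c_0\|\xi\|_{L_2}, \ \ \ \theta \leq c_2\rho(t_1,t_2) \ \ \ {\rm and} \ \ \ r_M(\theta/16,\delta/2) \leq t_2.
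$$
Set $r_*=\max\{r_B(c_1),r_M(\theta/16,\delta/2)\}$. With probability at least $1-\delta-\exp(-\eps^2N/8)$:
\begin{description}
\item{$\bullet$} $\|\hat f-f^*\|_{L_2} \leq r_*$.
\item{$\bullet$} If $\E{\cal Q}_h \leq \beta\|h\|_{L_2}^2$ for every $h \in H \cap r_*D$, then $\E{\cal L}_{\hat f} \leq (\theta+\beta)r_*^2$, the expectation being conditional on the sample.
\end{description}
If $\xi$ is independent of $X$ and satisfies a small-ball condition with constants $\kappa_1$ and $\eps$, the same holds with $t_1=\kappa_1\|\xi\|_{L_2}/3$.
\end{Theorem}

\proof
Let us verify \eqref{eq:joint} for $p=\eps^2/2$. By Chebyshev's inequality, $Pr(|\xi|>t_2/2) \leq 4\eps/9<\eps/2$. If $t_1=0$, the probability in \eqref{eq:joint} is therefore at least $\eps-\eps/2$. In the independent case $Pr(A) \geq \eps-\eps/2$, and the probability in \eqref{eq:joint} is at least $\eps Pr(A) \geq \eps^2/2$.

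We may assume that $r_*$ is finite. Fix $r>r_*$ and set $m=\min\{r,2t_2\}$, which exceeds $r_M(\theta/16,\delta/2)$. The conclusions of Theorem \ref{thm:quad} and of Lemma \ref{lem:mult} (for $\eta=\theta/16$) hold together with probability at least $1-\delta-\exp(-\eps^2N/8)$. On that event, by \eqref{eq:basic}, every $h \in \widehat H$ satisfies
$$
\E{\cal M}_h+P_N{\cal Q}_h \leq \frac{5}{16}\,\theta m\max\{m,\|h\|_{L_2}\}.
$$
If $\|h\|_{L_2} \geq r$, the left-hand side is at least $\theta m\|h\|_{L_2}$ and the right-hand side equals $(5/16)\theta m\|h\|_{L_2}$, which is impossible. Hence $\|h\|_{L_2}<r$, and since $P_N{\cal Q}_h \geq 0$,
\begin{equation} \label{eq:final}
\|h\|_{L_2} \leq r \ \ \ {\rm and} \ \ \ \E{\cal M}_h \leq \theta r^2 \ \ \ {\rm for \ every} \ h \in \widehat H.
\end{equation}
The events \eqref{eq:final} decrease as $r \downarrow r_*$, so \eqref{eq:final} holds for $r=r_*$ with the same probability estimate. It remains to take $h=\hat f-f^*$ and to recall that $\E{\cal L}_{\hat f}=\E{\cal M}_h+\E{\cal Q}_h$.
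\endproof

The results of \cite{M} correspond to particular choices of $t_2$. In the next statement, (1) is Theorem 5.7 of \cite{M} with the value of $t_2$ that is used in its proof, and (2) is the same theorem with the printed value of $t_2$, outside the range discussed in Appendix \ref{app}. Case (3) is Theorem 5.8 of \cite{M}.

\begin{Corollary} \label{cor:main}
Assume that $F-F$ satisfies a small-ball condition with constants $\kappa_0$ and $\eps$, and let $c_0,c_1,c_2$ be as above. Write $r_Q=r_Q(c_1,c_1)$ and $r_M=r_M(\theta/16,\delta/2)$, where $\theta>0$, and assume that one of the following holds:
\begin{description}
\item{1.} $\theta=c_2\rho(0,t_2)$ for $t_2=c_0\max\{\|\xi\|_{L_2},r_Q\}$, and $r_M \leq \max\{\|\xi\|_{L_2},2r_Q\}$.
\item{2.} $\theta=c_2\rho(0,t_2)$ for $t_2=c_0\|\xi\|_{L_2}$, and $r_M \leq \|\xi\|_{L_2}$.
\item{3.} $\ell$ is strongly convex in $[-\gamma,\gamma]$ with a constant $\kappa_2$ (that is, $\ell(x)-\kappa_2x^2/2$ is convex there), $\|\xi\|_{L_2} \leq \gamma/c_0$, $\theta=c_2\kappa_2$ and $r_M \leq \gamma$.
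\end{description}
Then with probability at least $1-\delta-\exp(-\eps^2N/8)$,
$$
\|\hat f-f^*\|_{L_2} \leq \max\{r_Q,r_M\} \ \ \ {\rm and} \ \ \ \E{\cal L}_{\hat f} \leq (\theta+\beta)\max\{r_Q^2,r_M^2\},
$$
the latter provided that $\E{\cal Q}_h \leq \beta\|h\|_{L_2}^2$ for every $h \in H$ with $\|h\|_{L_2} \leq \max\{r_Q,r_M\}$.

If $\xi$ is independent of $X$ and satisfies a small-ball condition with constants $\kappa_1$ and $\eps$, then in (1) and (2) one may replace $\rho(0,t_2)$ by $\rho(\kappa_1\|\xi\|_{L_2}/3,t_2)$.
\end{Corollary}

\proof
In case (3) take $t_2=\gamma$ and note that $\rho(0,\gamma) \geq \kappa_2$. Since $c_0 \geq 3$, in all three cases $t_2 \geq c_0\|\xi\|_{L_2}$ and $r_M \leq t_2$. Theorem \ref{thm:main} applies because $H \subset F-F$, and $r_* \leq \max\{r_Q,r_M\}$.
\endproof

\begin{Remark}
When $t_1=0$, the proof gives \eqref{eq:joint} with $p=\eps/2$. Therefore, $\eps^2$ may be replaced by $\eps$ in $c_1$, in $c_2$ and in the probability estimate.

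The proof of the independent case in \cite{M} uses Assumption 4.1 there: that $\xi$ is symmetric and that $Pr(|\xi| \leq \kappa_1\|\xi\|_{L_2}) \leq \eps/1000$. Neither was needed above. If the latter does hold, then $Pr(A^c) \leq 4\eps/9+\eps/1000<\eps/2$, and one may again take $p=\eps/2$, even when $\xi$ depends on $X$.
\end{Remark}

\appendix
\section{The two corrections} \label{app}
Nothing in this appendix is used in the proofs above.

\subsection{The square in the prediction bound}
The prediction bound in Theorems 5.7 and 5.8 of \cite{M} is printed as $2(\theta+\beta)\max\{r_Q,r_M\}$. For the squared loss, multiplying $F$ and $Y$ by $\lambda>0$ leaves $\theta$ and $\beta$ unchanged, multiplies $r_Q$ and $r_M$ by $\lambda$, and multiplies $\E{\cal L}_{\hat f}$ by $\lambda^2$. Letting $\lambda \to \infty$ shows that the printed bound cannot hold. The squares are present in \cite[Theorem 2.3]{M}, from which the bound is derived, and in its applications in \cite[Section 6]{M}.

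\subsection{The endpoint $t_2$}
Theorem 5.7 of \cite{M} is printed with $t_2=c_0\|\xi\|_{L_2}$ and under the hypothesis $r_M \leq \max\{\|\xi\|_{L_2},2r_Q\}$. Its proof goes through \cite[Theorem 5.5]{M}, in which the endpoint is a multiple of $\max\{\|\xi\|_{L_2},r_Q\}$. Case (2) of Corollary \ref{cor:main} shows that the printed endpoint is sufficient when $r_M \leq \|\xi\|_{L_2}$. Let us show that it is not sufficient in general, whatever the constants.

Fix any positive $c_0,\zeta_1,\zeta_2$ and $c$, and consider the statement with $t_2=c_0\|\xi\|_{L_2}$, $\theta=c\rho(0,t_2)$, $r_Q=r_Q(\zeta_1,\zeta_2)$ and $\delta=1/4$. Let $N$ be large, and put $\zeta=\min\{\zeta_1,\zeta_2\}$ and $n=\lceil 4\zeta^2N\rceil$. With probability $1-1/N$, let $X$ be $(1-1/N)^{-1/2}$ times a standard gaussian vector in $\R^n$ and let $Y=0$. Otherwise, let $X=0$ and $Y=\pm 24$, the two signs being equally likely. Set
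$$
F=\{t+\inr{v,\cdot} : |t| \leq 12, \ \|v\|_2 \leq 1\}.
$$
Then $\|t+\inr{v,X}\|_{L_2}^2=t^2+\|v\|_2^2$. A standard gaussian variable exceeds $1$ with probability larger than $0.15$, so $|t+\inr{v,X}| \geq |t|+\|v\|_2$ with probability at least $1/8$. Thus $F-F$ satisfies a small-ball condition with constants $1$ and $1/8$.

Put $\tau=24c_0/\sqrt N$, and let $\ell_\tau$ be the Huber loss, which equals $x^2/2$ for $|x| \leq \tau$ and $\tau|x|-\tau^2/2$ elsewhere. Consider the loss
$$
\ell(x)=\ell_\tau(x)+N^{3/4}(|x|-12)_+^3.
$$
The contribution of $\{Y=0\}$ to the risk vanishes only for $f=0$, and the contribution of $\{Y \neq 0\}$ is an even, convex function of $t$. Hence $f^*=0$ is the unique minimizer. It follows that $\|\xi\|_{L_2}=24/\sqrt N$, $t_2=\tau$ and $\theta=c$.

If $h=t+\inr{v,\cdot}$ then ${\cal M}_h=t\ell'(\xi)$ and $|t| \leq \|h\|_{L_2}$. Since $\|\ell'(\xi)\|_{L_2}=O(N^{1/4})$, Chebyshev's inequality gives $r_M=O(N^{-1/4})$.

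Each of the two processes that define $r_Q$ has the form $(t,v) \mapsto tw_0+\inr{v,w}$, where $\E|w_0| \leq 1$ and $\E\|w\|_2=(1+o(1))\sqrt n=(2+o(1))\zeta\sqrt N$. Indeed, $w$ is a standard gaussian vector in the gaussian case. In the Rademacher case it has the law of such a vector multiplied by the independent factor $(K/(N-1))^{1/2}$, where $K=|\{i:Y_i=0\}|$. The expected suprema over $(F-F) \cap rD$ lie between $\min\{r,2\}\E\|w\|_2$ and $r+2\E\|w\|_2$, and so $2 \leq r_Q \leq 5$ for large $N$.

Therefore $r_M \leq 2r_Q$, and the printed statement would imply that $\|\hat f\|_{L_2} \leq 10$ with probability at least $3/4-o(1)$.

However, with probability $(1-1/N)^{N-1} \geq 1/e$ there is exactly one index $j$ for which $Y_j \neq 0$. On that event, all the residuals of the constant function $Y_j/2$ are $\pm 12$, and its total loss is at most $12\tau N=O(\sqrt N)$. On the other hand, any $f \in F$ with $|t| \leq 11$ incurs a loss of at least $N^{3/4}$ at the $j$-th point. Hence, for large $N$, $\|\hat f\|_{L_2}>11$ with probability at least $1/e>1/4$, a contradiction.

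\end{document}
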